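\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\softO}[1]{\tilde{\mathcal{O}}(#1)}
\DeclareMathOperator{\wdeg}{wdeg}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Maintaining minimal interpolation bases}
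\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of maintaining a shifted minimal interpolation basis
while interpolation conditions are inserted, modified and deleted online, one
node at a time. The shift is fixed and at most $n$ nodes are in use; in this
abstract, the dimension and the multiplicities are constants. Iterative
algorithms spend time linear in $n$ on each new node. The divide-and-conquer
algorithm of [Jeannerod, Neiger, Schost and Villard, J. Symbolic Comput. 83,
2017] is much faster per node, but needs its input in advance.

Over any finite field $\Fq$, we give a deterministic data structure with
worst-case update time $\bigO{n^{\varepsilon}\log(q)^{1+o(1)}}$, for any fixed
$\varepsilon>0$. It reports the minimal degree after each update, and evaluates
an implicitly stored minimal basis at any point in polylogarithmic time. Field
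operations alone cannot achieve this in general: for $N\ge n$ algebraically
independent complex candidate nodes, deterministic algebraic algorithms for
rational interpolation need $\Omega(\min(n,\sqrt N))$ steps per update, and we
match this bound up to logarithmic factors.

We also show that the largest row degree of a suitable Guruswami-Sudan basis
tells whether Welch-Berlekamp decoding succeeds. As a result, for Reed-Solomon
codes of rate bounded away from $1$, decoding up to half the minimum distance can
be maintained under arbitrary symbol changes within the above finite field cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Context}

In this paper, we study interpolation problems whose data change over time. Here
are two examples.

\begin{description}
\item[\rm\emph{Rational interpolation.}] Points $(x_j,y_j)$ with distinct $x_j$
are added to a set or removed from it. After each change, we want the smallest
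degree of a nonzero pair of polynomials such that $p_1(x_j)+y_jp_2(x_j)=0$ for
all current points. We also want to evaluate such a pair.

\item[\rm\emph{Decoding a changing word.}] The symbols of a word of length $n$
are overwritten one at a time. After each change, we want to know whether the
word can be decoded in a given Reed-Solomon code and, if so, how many errors it
contains. We also want to read symbols of the corrected word. The word may
wander far from the code and then approach another codeword.
\end{description}

For fixed data, both questions are answered by a minimal interpolation basis,
and there are two families of algorithms for computing one. The iterative
algorithms of \citet{BarBul92}, \citet{Koetter96} and \citet{BecLab00} accept the
points one by one, at a cost per point that is linear in the number of points.
The divide-and-conquer algorithm of \citet{JNSV17} has polylogarithmic cost per
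point, but it computes residuals at all the remaining points at once, so it must
know them.

We ask whether these two advantages can be combined, and whether points can also
be removed. The answer depends on the model: it is positive over finite fields,
and negative for algebraic algorithms over $\mathbb{C}$.

\subsection{Changing interpolation conditions}

Let $\K$ be a field and let $m,\mu,n$ be positive integers. They stand for the
dimension, a bound on the multiplicities, and a bound on the number of nodes.

\begin{definition}[Configuration]
A \emph{configuration} is a family $(\mat F_x)_{x\in\K}$ of matrices in
$\K[X]^{m\times m}$ of degree less than $\mu$, at most $n$ of which are nonzero.
A node $x$ is \emph{active} if $\mat F_x\ne 0$. The module of \emph{interpolants}
of the configuration is
\[
 \I=\{\mat p\in\K[X]^{1\times m}\mid
 \mat p\mat F_x=0 \bmod (X-x)^\mu \text{ for all } x\in\K\}.
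\]
\end{definition}

A condition modulo $(X-x)^k$ with $k<\mu$ is obtained by multiplying a column by
$(X-x)^{\mu-k}$. Thus we cover the modules $\I(\mat E,\mat J)$ of \citet{JNSV17}
for a Jordan matrix $\mat J$ with at most $n$ eigenvalues, each having at most
$m$ blocks of size at most $\mu$.

Fix a shift $\s\in\mathbb{Z}^m$. The $\s$-degree of a nonzero row $\mat p$ is
$\max_j(\deg(p_j)+s_j)$. The largest $j$ that reaches this maximum is the
\emph{pivot index} of $\mat p$, and $\deg(p_j)$ is its \emph{pivot degree}. A
square matrix is in \emph{$\s$-diagonal weak Popov form} if its row $i$ has pivot
index $i$ for all $i$. It is in \emph{$\s$-Popov form} if, moreover, each diagonal
entry is monic and has larger degree than the other entries in its column.

We use the following facts about a submodule of rank $m$ of $\K[X]^{1\times m}$
(\citealp[Section~3]{JNSV16}; \citealp[Section~7]{JNSV17}). All its bases in
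$\s$-diagonal weak Popov form have the same diagonal degrees
$\bd=(\delta_1,\dots,\delta_m)$, called the \emph{$\s$-minimal degree}. These bases
are $\s$-reduced, that is, $\s$-minimal, and their $\s$-row degree is $\s+\bd$.
The sum of the $\delta_i$ is the codimension of the module over $\K$. Finally, a
row of the module with pivot index $i$ has pivot degree at least $\delta_i$.

\subsection{Main results}

Changing one condition can change every coefficient of the basis. We therefore
store the basis implicitly and give access to it by evaluation.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{problem}[Dynamic minimal interpolation basis]
\label{pbm:dyn}
~\\
\emph{Parameters:} the field $\K$, the integers $m,\mu,n$, and a shift $\s$.

\smallskip
\emph{State:} a configuration, initially zero, and an implicit basis $\mat P$ of
its interpolants in $\s$-diagonal weak Popov form.

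\smallskip
\emph{Operations:}
\begin{itemize}
\item $\textsc{Update}(x,\mat F)$: replace $\mat F_x$ by $\mat F$, leaving at most
$n$ active nodes, and return the new $\s$-minimal degree;
\item $\textsc{Query}(z)$: for $z\in\K$, return $\mat P(X+z)\bmod X^{2\mu}$.
\end{itemize}
\end{problem}
\end{minipage}}
\end{center}

Updates include insertions and deletions of nodes. Each operation must be
answered before the next one is known. All queries between two updates refer to
the same basis $\mat P$, which need not be the Popov basis.

Below, $\omega$ is a feasible exponent for matrix multiplication, and
$\softO{\cdot}$ hides factors polylogarithmic in $m\mu n$. Bit operations are
counted on a random access machine, with $\Fq$ given by an irreducible
polynomial over its prime field.

\begin{theorem}
\label{thm:finite}
Let $\K=\Fq$ and fix $\varepsilon>0$. For any shift, there is a deterministic
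algorithm for Problem~\ref{pbm:dyn} which uses, in the worst case,
\begin{align*}
 &\bigO{(m^\omega\mu+m^2\mu^2)\,(m\mu n)^\varepsilon\log(q)^{1+o(1)}}
   &&\text{bit operations per update,}\\
 &\softO{m^\omega\mu}\,\log(q)^{1+o(1)}
   &&\text{bit operations per query.}
\end{align*}
\end{theorem}

This algorithm uses the representation of field elements by integers. Our second
result concerns \emph{algebraic} algorithms, which handle field elements only
through arithmetic operations and zero tests. The model is specified in
Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:algebraic}
Let $m$ and $\mu$ be constants, and consider deterministic algebraic algorithms
for Problem~\ref{pbm:dyn}.
\begin{enumerate}[(i)]
\item Over any field, suppose that the sequence of nodes of the updates is given
in advance and that there are no queries. Then each update can be done in
$\softO{1}$ steps.
\item Over any field, suppose that the nodes of updates and queries are chosen
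online, by their index, in a set $S$ of $N\ge n$ elements given in advance. Then
each operation can be done in $\softO{\min(n,\sqrt N)}$ steps.
\item In the setting of (ii), let $\K=\mathbb{C}$, $m=2$, $\mu=1$, $\s=\mat 0$,
and let the elements of $S$ be algebraically independent over $\mathbb{Q}$. For
every algorithm, there are arbitrarily long sequences of updates on which it
spends $\Omega(\min(n,\sqrt N))$ steps per update on average. If $N\ge n^2$, some
sequence of $n$ insertions takes $\Omega(n^2)$ steps.
\end{enumerate}
\end{theorem}

In particular, for rational interpolation at unrestricted complex nodes, the
quadratic cost of the iterative algorithms is optimal among deterministic online
algebraic algorithms. This holds even if only the degrees are reported.

Our third result deals with the second example above.

\begin{theorem}
\label{thm:rs}
Fix $0<R<1$ and $\varepsilon>0$. Consider the Reed-Solomon code given by the
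polynomials of degree at most $w\le Rn$ and by $n$ distinct nodes in $\Fq$. There
is a deterministic algorithm which preprocesses any word in
$\bigO{n^{1+\varepsilon}\log(q)^{1+o(1)}}$ bit operations, and then handles each
change of a symbol in $\bigO{n^{\varepsilon}\log(q)^{1+o(1)}}$ bit operations in
the worst case.

After each change, it decides whether the word is at distance less than
$(n-w)/2$ from the code. If so, it returns this distance, and it can return any
requested symbol of the closest codeword in $\log(n)^{\bigO1}\log(q)^{1+o(1)}$
bit operations.
\end{theorem}

\subsection{Overview of the algorithms}

An update at $x$ multiplies $\mat P$ on the left by a rational matrix with
numerator and denominator of degree $\bigO{\mu}$. To find this matrix, we only
need the current degrees and $2\mu$ Taylor coefficients of $\mat P$ at $x$. This
holds for deletions as well as for insertions (Section~\ref{sec:local}).
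Problem~\ref{pbm:dyn} thus reduces to evaluating a growing product of matrices at
points chosen online.

In Section~\ref{sec:algo}, we group the factors into logarithmically many blocks
and prepare each block for fast evaluation. One difficulty is that the factors
have poles at the nodes, which are precisely the points where we evaluate. We
show in Section~\ref{sec:transition} that the poles of a block have order at most
$\mu$, however often a node was updated, so that little precision is lost.

For decoding, evaluation is not enough. The Welch-Berlekamp decoder ends by
testing whether one polynomial divides another, and both may have degree
proportional to $n$. In Section~\ref{sec:rs}, we replace this test by an
inequality between the minimal degrees of two interpolation modules.

The lower bound is proved in Section~\ref{sec:lower}, which is independent of the
other sections.

\section{Applications and comparisons with previous work}
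\label{sec:applications}

\subsection{General case}

For a Jordan matrix of size $\sigma$, a minimal interpolation basis can be
computed in $\softO{m^{\omega-1}\sigma}$ field operations. This was proved by
\citet{JNSV17} for nonnegative shifts of sum $\bigO{\sigma}$, and by
\citet{JNSV16} for all shifts, with output in Popov form. For constant $m$ and
$\mu$, recomputing the basis after each update therefore costs $\softO{n}$.
Methods that update or downdate an explicit interpolant, such as the iterative
algorithms above or those of \citet{Gonnet10}, have at least linear cost because
of the size of their output. We are not aware of an earlier sublinear bound for
Problem~\ref{pbm:dyn}, even for rational interpolation.

If $\mu$ is constant and each node carries $\Theta(m)$ conditions, then
Theorem~\ref{thm:finite} processes $n$ insertions in
$\bigO{m^{\omega-1}\sigma^{1+\varepsilon}\log(q)^{1+o(1)}}$ bit operations, close
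to the offline bound. With one condition per node, it loses a further factor $m$.

Our results bring nothing for Hermite-Pad\'e approximation, which has a single
node of large multiplicity. For that case, \citet{GioLeb14} give a fast algorithm
that reads the coefficients online. Theorem~\ref{thm:algebraic}(i) is similar in
spirit, since the nodes are known and the conditions are not.

\subsection{Dynamic algebraic problems}

Dynamic algorithms for algebraic functions were studied by \citet{ReiTat97}, who
obtain square-root update times by periodic recomputation. \citet{FrHaMi01}
prove algebraic lower bounds, including $\Omega(n)$ for dynamic polynomial
evaluation and $\Omega(\sqrt n)$ for dynamic convolution. In
Theorem~\ref{thm:algebraic}(iii), the output consists of integers only, and the
algorithm may precompute anything about the possible nodes. The proof builds on
the transcendence degree method of Motzkin and Belaga
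\citep[see][Chapter~5]{BuClSh97}.

Our blocks follow the logarithmic method of \citet{BenSax80}, with the background
rebuilding of \citet{OveLee81}. Over finite fields we rely on the following
result, which \citet{LiMoWi23} have also combined with a hierarchy of levels, for
private information retrieval.

\begin{theorem}[{\citealp[Theorem~5.1]{KedUma11}}]
\label{thm:ku}
Fix $\eta>0$. From a polynomial $f\in\Fq[X]$ of degree at most $d$, where $d\ge2$,
one can deterministically build a data structure in
$\bigO{d^{1+\eta}\log(q)^{1+o(1)}}$ bit operations. With random access to it,
$f(z)$ can be computed for any $z\in\Fq$ in
$\log(d)^{\bigO1}\log(q)^{1+o(1)}$ bit operations.
\end{theorem}

Conversely, Problem~\ref{pbm:dyn} contains this evaluation problem. Given $f$ of
degree less than $n\le q$, insert $n$ points $(x,f(x))$ as in our first example,
with the shift $(0,n-1)$. The second row of $\mat P$ is then a nonzero constant
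multiple of $(-f,1)$, so a query gives $f(z)$. Making the update time in
Theorem~\ref{thm:finite} polylogarithmic would therefore make the preprocessing
in Theorem~\ref{thm:ku} quasi-linear.

\subsection{Rank of Cauchy-like matrices}

Consider a matrix $\mat C=[\,\mat g_i\mat h_j^{\mathsf T}/(x_i-y_j)\,]_{i,j}$,
where $\mat g_i,\mat h_j\in\Fq^{1\times m}$ and all the $x_i$ and $y_j$ are
pairwise distinct. Suppose that it has at most $n$ rows and columns in total.
Static algorithms for such matrices use $\softO{m^{\omega-1}n}$ field operations;
see \citet{KhiNei26} for a deterministic approach through polynomial
approximation. General dynamic rank algorithms \citep{BrNaSa19} do not use the
structure, and their update bounds are superlinear in $n$.

\begin{corollary}
For any fixed $\varepsilon>0$, the rank of $\mat C$ can be maintained
deterministically under insertions and deletions of rows $(x_i,\mat g_i)$ and
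columns $(y_j,\mat h_j)$, using
$\bigO{m^\omega(mn)^\varepsilon\log(q)^{1+o(1)}}$ bit operations per change.
\end{corollary}

\begin{proof}
Ignore the columns with $\mat h_j=0$. Let $r$ be the number of remaining columns
and let $G=\prod_j(X-y_j)$. By Lagrange interpolation, the map
$\mat v\mapsto\mat p=G\sum_jv_j\mat h_j/(X-y_j)$ is an isomorphism from $\Fq^r$
onto the space of rows of degree less than $r$ such that
$\mat p(y_j)\in\Fq\mat h_j$ for all $j$. Moreover, $\mat C\mat v=0$ if and only if
$\mat p(x_i)\mat g_i^{\mathsf T}=0$ for all $i$.

These conditions form a configuration with $\mu=1$, and each change of $\mat C$ is
one update. Take $\s=\mat 0$. Since the basis is reduced, the interpolants of
degree less than $r$ form a space of dimension $\sum_i\max(0,r-\delta_i)$. This is
the nullity of $\mat C$, and Theorem~\ref{thm:finite} applies.
\end{proof}

\subsection{Decoding of Reed-Solomon codes}

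Decoding a sequence of neighbouring words is the core of Chase decoding, whose
test words can be listed so that consecutive ones differ in one symbol. Fast
Chase decoders \citep{Wu12,ShaBer20} share work between test words through
iterative updates, and confirm a candidate error locator by finding its roots.
In this setting the changes are known in advance, and we obtain a worst-case
polylogarithmic cost per test word, including the exact test of success.

\begin{corollary}
\label{cor:chase}
Over any field, and for $w\le Rn$ with $R<1$ fixed, consider a word and a given
sequence of $T$ symbol changes. Using $\softO{n+T}$ field operations, one can
determine which of the resulting words are at distance less than $(n-w)/2$ from
the code, together with their distances.
\end{corollary}

The proof is in Section~\ref{sec:rs}. The criterion behind it uses the module of
\citet{GurSud99} and two ideas from earlier decoders. Taking products of the two
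rows of the Welch-Berlekamp basis is close to the list-decoder of \citet{Wu08}.
The linear form that we attach to a codeword is, up to a factor, the vector
sought in power decoding with multiplicities \citep{Rosenkilde18}. The latter
decoder still ends with a division and a distance check. Here we prove that,
below half the minimum distance, degrees alone decide the outcome. We do not
obtain a dynamic list-decoder.

\section{A dynamic algorithm}
\label{sec:algo}

In this section, we reduce Problem~\ref{pbm:dyn} to polynomial evaluation with
preprocessing, and we deduce the upper bounds in Theorems~\ref{thm:finite}
and~\ref{thm:algebraic}. We set
\[
 L=\lceil\log_2(2mn)\rceil\qquad\text{and}\qquad c=(2L+3)\mu .
\]

\begin{proposition}
\label{prop:main}
For $0\le\ell\le L$, suppose that a polynomial of degree at most $\mu2^{\ell+1}$
can be preprocessed at cost $\mathsf C_\ell$, and then evaluated at a requested
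point at cost $\mathsf E_\ell$. Then Algorithms~\ref{algo:query}
and~\ref{algo:update} solve Problem~\ref{pbm:dyn}. In the worst case,
\begin{itemize}
\item a query uses $\softO{m^\omega\mu}$ field operations, plus a cost
$\bigO{m^2c\sum_\ell\mathsf E_\ell}$;
\item an update uses $\softO{m^\omega\mu+m^2\mu^2}$ field operations, plus a cost
$\bigO{m^2c\sum_\ell(\mathsf E_\ell+2^{-\ell}\mathsf C_\ell)}$.
\end{itemize}
\end{proposition}

We write $\mat P_t$ for the basis after $t$ updates, with $\mat P_0=\mat I_m$, and
$x_t$ for the node of update $t$. The algorithms use two ingredients, which are
established later:
\begin{itemize}
\item in Section~\ref{sec:local}, the computation of a matrix $\mat V_t$ of degree
at most $2\mu$ such that we can take
$\mat P_t=\mat V_t\mat P_{t-1}/(X-x_t)^\mu$;
\item in Section~\ref{sec:transition}, the computation of the \emph{transition
matrices} $\mat T_{a,a'}=\mat P_{a'}\mat P_a^{-1}$ in lowest terms, and the
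expansion of a product of such fractions at a point.
\end{itemize}

We first bound the degree of $\mat P_t$. For this we use a standard compression of
the shift \citep[see][Appendix~A]{JNSV16}, done once before the first operation.

\begin{lemma}
\label{lem:shift}
We may assume that $\min(\s)=0$ and $\max(\s)\le(m-1)(\mu n+1)$. Then every basis
of interpolants in $\s$-diagonal weak Popov form has degree at most $2m\mu n$.
\end{lemma}

\begin{proof}
Let $G$ be the product of the $X-x$ over the active nodes. The rows of
$G^\mu\mat I_m$ are interpolants, so $\delta_i\le\mu n$ for all $i$, whatever the
shift.

Define $\s'$ by reducing to $\mu n+1$ every larger gap between consecutive values
of $\s$, and translating so that $\min(\s')=0$. Let $[p_{ij}]$ be a basis in
$\s'$-diagonal weak Popov form. This means that
$\deg(p_{ij})\le\delta_i+s'_i-s'_j$, with strict inequality for $j>i$. If
$s_i-s_j\ge s'_i-s'_j$, the same inequality holds for $\s$. Otherwise
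$s'_j-s'_i\ge\mu n+1$, and then $p_{ij}=0$. Hence the basis is also in
$\s$-diagonal weak Popov form, and we may work with $\s'$. Its degree is at most
$\mu n+(m-1)(\mu n+1)\le2m\mu n$.
\end{proof}

For $0\le\ell\le L$, a \emph{block of level $\ell$} is an interval $(a,a']$ where
$a\ge0$ is a multiple of $2^\ell$ and $a'=a+2^\ell$. To each block we attach the
following \emph{job}.
\begin{enumerate}
\item Compute $\mat T_{a,a'}=\mat A/g$ in lowest terms. If $\ell=L$, also compute
$\mat P_{a'}=\mat A\mat P_a/g$.
\item Let $f$ range over $g$ and the entries of $\mat A$ if $\ell<L$, and over the
entries of $\mat P_{a'}$ if $\ell=L$. Preprocess for evaluation the Hasse
derivatives $f^{[0]},\dots,f^{[c-1]}$ of each $f$.
\end{enumerate}
Recall that $f(X+z)=\sum_jf^{[j]}(z)X^j$ in any characteristic. Thus a finished job
gives each $f(X+z)\bmod X^c$ through $c$ evaluations.

At time $t\ge1$, that is, after update $t$, define
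\[
 a_\ell=\max\bigl(0,\ (\lfloor t/2^\ell\rfloor-1)\,2^\ell\bigr)
 \qquad\text{for } 0\le\ell\le L.
\]
We have $a_0=t-1$. For $\ell<L$, let $u=\lfloor t/2^\ell\rfloor$. Then
$(a_\ell-a_{\ell+1})/2^\ell$ equals $0$ if $u\le1$, and $1+(u\bmod2)$ otherwise.
Hence $(a_{\ell+1},a_\ell]$ is a union of at most two blocks of level $\ell$. We
use the factorization
\begin{equation}
\label{eq:factor}
 \mat P_t=\frac{\mat V_t}{(X-x_t)^\mu}\;
 \mat T_{a_1,a_0}\,\mat T_{a_2,a_1}\cdots\mat T_{a_L,a_{L-1}}\;\mat P_{a_L},
\end{equation}
in which each $\mat T_{a_{\ell+1},a_\ell}$ is further split according to these
blocks.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{algorithm}[\textsc{Query}]
\label{algo:query}
~\\
\textsf{Input:} $z\in\K$.\qquad
\textsf{Output:} $\mat P_t(X+z)\bmod X^{2\mu}$.
\begin{enumerate}[\bf 1.]
\item \textsf{If} $t=0$, \textsf{Return} $\mat I_m$.
\item Expand at $z$, to order $c$, the numerator and denominator of each factor
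in~\eqref{eq:factor}. Treat the first factor and $\mat P_0$ directly, and use the
finished jobs for the others.
\item \textsf{Return} the expansion of the product
(Proposition~\ref{prop:transition}(ii)).
\end{enumerate}
\end{algorithm}

\begin{algorithm}[\textsc{Update}]
\label{algo:update}
~\\
\textsf{Input:} $x\in\K$ and $\mat F$.\qquad
\textsf{Output:} the new $\s$-minimal degree.
\begin{enumerate}[\bf 1.]
\item From $\textsc{Query}(x)$, compute $\mat V$ and the new $\bd$
(Proposition~\ref{prop:local}).
\item $t\leftarrow t+1$; store $(\mat V_t,x_t)\leftarrow(\mat V,x)$.
\item \textsf{For} $\ell$ \textsf{from} $0$ \textsf{to} $L$:
 \begin{enumerate}[\bf a.]
 \item run the pending job of level $\ell$, if any, for a fraction $2^{-\ell}$ of
 its worst-case time bound;
 \item \textsf{If} $2^\ell$ divides $t$, create the job of the block
 $(t-2^\ell,t]$.
 \end{enumerate}
\item \textsf{Return} $\bd$.
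\end{enumerate}
\end{algorithm}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first check that all data are ready when needed. The job of a block $(a,a']$
of level $\ell$ is finished by time $a'+2^\ell$, before the next job of that level
is created. In particular, $\mat P_a$ is available when a job of level $L$ needs
it. A block of level $\ell$ used in~\eqref{eq:factor} satisfies
$0<a'\le a_\ell\le t-2^\ell$, so its job is finished at time $t$.

The product~\eqref{eq:factor} consists of at most $2L+1$ fractions and one
polynomial matrix. By Proposition~\ref{prop:transition}(i), each denominator
vanishes to order at most $\mu$ at $z$. By our choice of $c$,
Proposition~\ref{prop:transition}(ii) applies. Correctness of both algorithms then
follows from Proposition~\ref{prop:local}, by induction on $t$.

A query makes $\bigO{m^2c}$ evaluations at each level. Its remaining work takes
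$\softO{Lm^\omega c}=\softO{m^\omega\mu}$ field operations.

Now consider a job of level $\ell$. By Proposition~\ref{prop:transition}(i) and
Lemma~\ref{lem:shift}, its first step takes $\softO{m^\omega\mu2^\ell}$ field
operations, and all the polynomials $f$ have degree at most $\mu2^{\ell+1}$. Their
Hasse derivatives are computed in $\bigO{m^2c\mu2^\ell}$ field operations, using
Pascal's rule for the binomial coefficients. Preprocessing them costs
$\bigO{m^2c\,\mathsf C_\ell}$. An update pays a fraction $2^{-\ell}$ of these costs
for each $\ell$. It also pays for one query, and for $\softO{m^\omega\mu}$ field
operations in Proposition~\ref{prop:local}. This gives the announced bound.
\end{proof}

\begin{remark}
\label{rmk:window}
Since $a_\ell>t-2^{\ell+1}$ for all $\ell$, the result of the job of a block
$(a,a']$ of level $\ell$ is only used at times $t<a'+3\cdot2^\ell$. We therefore
keep $\bigO1$ blocks per level and the last $2^{L+1}$ pairs $(\mat V_t,x_t)$, in
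cyclic buffers. Neither the storage nor the size of the indices grows with $t$.
\end{remark}

We now prove the upper bounds of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Use Theorem~\ref{thm:ku} with $\eta=\varepsilon/2$ at every level. Then
\[
 \mathsf E_\ell\in\softO1\log(q)^{1+o(1)}
 \qquad\text{and}\qquad
 2^{-\ell}\mathsf C_\ell\in\bigO{\mu\,(m\mu n)^{\varepsilon/2}\log(q)^{1+o(1)}}.
\]
A field operation takes $\log(q)^{1+o(1)}$ bit operations. By
Lemma~\ref{lem:shift}, degrees and shifts have $\bigO{\log(2m\mu n)}$ bits. The
result follows from Proposition~\ref{prop:main}, the logarithmic factors in the
update cost being absorbed by $(m\mu n)^{\varepsilon/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}(i) and (ii)]
Here $2^L\in\bigO n$. We use fast multipoint evaluation
\citep[Chapter~10]{GatGer13}.

For (i), Remark~\ref{rmk:window} shows that the polynomials of a block $(a,a']$ of
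level $\ell$ are only evaluated at the nodes $x_t$ with $a'<t\le a'+3\cdot2^\ell$.
These nodes are known, so the job can tabulate the values. This gives
$\mathsf C_\ell\in\softO{2^\ell}$ and $\mathsf E_\ell\in\bigO1$.

For (ii), Horner's rule gives $\mathsf C_\ell=0$ and
$\mathsf E_\ell\in\bigO{2^\ell}$. If $N\ge n^2$, we use it at all levels, for a cost
of $\softO n$ per operation. Otherwise, we use it at the levels with
$2^\ell\le\sqrt N$, and at the other levels we tabulate the values on all of $S$.
At those levels, $\mathsf E_\ell\in\bigO1$ and
$2^{-\ell}\mathsf C_\ell\in\softO{1+N/2^\ell}\subseteq\softO{\sqrt N}$.
\end{proof}

\section{Replacing the conditions at one node}
\label{sec:local}

In this section, we compute the effect of one update. Let $\I$ and $\I'$ be the
modules of interpolants before and after $\textsc{Update}(x,\mat F)$, and write
$\pi=(X-x)^\mu$. In general neither module contains the other. However,
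$\pi\I'$ is contained in $\I$, so the usual recurrence for adding conditions can
be applied to it.

\begin{proposition}
\label{prop:local}
Let $\mat P$ be a basis of $\I$ in $\s$-diagonal weak Popov form, with diagonal
degrees $\bd$. Given $x$, $\mat F$, $\s$, $\bd$ and $\mat P(X+x)\bmod X^{2\mu}$, one
can compute in $\softO{m^\omega\mu}$ field operations
\begin{itemize}
\item a matrix $\mat V$ of degree at most $2\mu$ such that $\mat V\mat P/\pi$ is a
basis of $\I'$ in $\s$-diagonal weak Popov form, and
\item the $\s$-minimal degree of $\I'$.
\end{itemize}
\end{proposition}

We use two results of \citet[Lemma~3.2 and Theorem~1.4]{JNSV16}. First, let
$\mat P$ be in $\s$-diagonal weak Popov form with diagonal degrees $\bd$, and let
$\mat V$ be in $(\s+\bd)$-diagonal weak Popov form with diagonal degrees
$\boldsymbol\gamma$. Then $\mat V\mat P$ is in $\s$-diagonal weak Popov form with
diagonal degrees $\bd+\boldsymbol\gamma$. Second, for $\mat H\in\K[X]^{m\times k}$
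of degree less than $d$ and for any shift, the shifted Popov basis of
$\{\mat v\mid\mat v\mat H=0\bmod X^d\}$ can be computed deterministically in
$\softO{m^{\omega-1}kd}$ field operations.

\begin{proof}
Consider the module
\[
 \mathfrak N=\{\mat v\in\K[X]^{1\times m}\mid
 \mat v\,[\,\pi\mat P\mid\mat P\mat F\,]=0\bmod\pi^2\}.
\]
We claim that $\mat v\mapsto\mat v\mat P/\pi$ is an isomorphism from $\mathfrak N$
onto $\I'$. It is injective because $\mat P$ is nonsingular.

Let $\mat v\in\mathfrak N$ and $\mat p=\mat v\mat P/\pi$. The first $m$ equations
say that $\mat p$ is polynomial, and the last $m$ say that
$\mat p\mat F=0\bmod\pi$. At a node $x'\ne x$, the row $\pi\mat p\in\I$ satisfies
the conditions, and $\pi$ is invertible modulo $(X-x')^\mu$. Hence $\mat p\in\I'$.
Conversely, let $\mat p\in\I'$. Then $\pi\mat p\in\I$, so $\pi\mat p=\mat v\mat P$
for a polynomial row $\mat v$. We have $\mat v\pi\mat P=\pi^2\mat p$ and
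$\mat v\mat P\mat F=\pi\mat p\mat F=0\bmod\pi^2$, so $\mat v\in\mathfrak N$. This
proves the claim.

Let $\mat V$ be the $(\s+\bd)$-Popov basis of $\mathfrak N$, with diagonal degrees
$\boldsymbol\gamma$. The rows of $\pi^2\mat I_m$ lie in $\mathfrak N$, so
$\gamma_i\le2\mu$ for all $i$, and thus $\deg(\mat V)\le2\mu$. By the claim,
$\mat V\mat P/\pi$ is a basis of $\I'$. Division by $\pi$ lowers the degrees of all
nonzero entries by $\mu$. By the first result above, this basis is therefore in
$\s$-diagonal weak Popov form, with diagonal degrees $\delta_i+\gamma_i-\mu$.

Finally, the substitution $X\mapsto X+x$ preserves degrees and leading
coefficients, hence Popov forms. After this substitution, $\mat V$ is given by the
second result above with $k=2m$ and $d=2\mu$. Forming the input matrix and
translating back take $\softO{m^\omega\mu}$ field operations.
\end{proof}

\section{Computing and expanding transition matrices}
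\label{sec:transition}

In this section, we control the poles of the matrices
\begin{equation}
\label{eq:transition}
 \mat T_{a,a'}=\mat P_{a'}\mat P_a^{-1}
 =\frac{\mat V_{a'}\cdots\mat V_{a+1}}{\prod_{a<t\le a'}(X-x_t)^\mu}.
\end{equation}
If one node is updated many times, the denominator on the right vanishes there to
high order, and expanding the fraction as written would be too expensive. We say
that $\mat A/g$ is \emph{in lowest terms} if $g$ is monic and no nonconstant
polynomial divides both $g$ and all the entries of $\mat A$.

\begin{proposition}
\label{prop:transition}
\begin{enumerate}[(i)]
\item Let $0<a'-a\le2^L$ and write $\mat T_{a,a'}=\mat A/g$ in lowest terms. Then
$\mat A$ and $g$ have degree at most $2\mu(a'-a)$, and every root of $g$ has
multiplicity at most $\mu$. They can be computed from the pairs
$(\mat V_t,x_t)$ in $\softO{m^\omega\mu(a'-a)}$ field operations.
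\item Suppose that $\mat P=(\mat A_r/g_r)\cdots(\mat A_1/g_1)\,\mat A_0$ is
polynomial, where the $\mat A_i$ are in $\K[X]^{m\times m}$ and each $g_i$
vanishes to order at most $\mu$ at $z$. Let $c\ge(r+2)\mu$. From the expansions of
the $\mat A_i$ and $g_i$ at $z$ to order $c$, one can compute
$\mat P(X+z)\bmod X^{2\mu}$ in $\softO{(r+1)m^\omega c}$ field operations.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The degree bounds follow from~\eqref{eq:transition}. Let $G$ be the product of
the $X-x$ over the nodes that are active at time $a$. The rows of $G^\mu\mat I_m$
are interpolants at that time, so $G^\mu\mat P_a^{-1}$ is polynomial. Hence
$G^\mu\mat T_{a,a'}$ is polynomial and $g$ divides $G^\mu$. Since $G$ has distinct
roots, the bound on the multiplicities follows.

We compute the numerator and denominator in~\eqref{eq:transition} by product
trees. We then remove their common factor with $m^2$ gcds and $m^2+1$ exact
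divisions. With fast polynomial arithmetic \citep[Chapters~8--11]{GatGer13}, this
has the announced cost.

(ii) Compute $\mat B=(\mat A_r\cdots\mat A_0)(X+z)$ and $h=(g_r\cdots g_1)(X+z)$
modulo $X^c$. The valuation $\nu$ of $h$ is at most $r\mu<c$, so it can be read
from this truncation. Since $\mat B=h\,\mat P(X+z)$, both $\mat B$ and $h$ are
divisible by $X^\nu$. The quotients are known modulo $X^{c-\nu}$, where
$c-\nu\ge2\mu$, and $h/X^\nu$ is invertible as a power series. Dividing
$\mat B/X^\nu$ by $h/X^\nu$ gives the result.
\end{proof}

\section{Decoding from the largest row degree}
\label{sec:rs}

In this section, we express the success of unique decoding in terms of minimal
degrees, and we prove Theorem~\ref{thm:rs} and Corollary~\ref{cor:chase}.

Let $\K$ be any field and let $0\le w<n$. Consider $n$ points $(x_j,y_j)$ with
distinct $x_j$. The \emph{errors} of a polynomial $f$ are the indices $j$ such that
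$f(x_j)\ne y_j$. We identify $Q=\sum_ip_i(X)Y^i$ with the row $(p_0,p_1,\dots)$ and
we use the shift $(0,w,2w,\dots)$. The shifted degree is then the weighted degree
$\wdeg(Q)=\max_i(\deg(p_i)+iw)$, which is additive on products. For an integer
$b\ge1$, define
\begin{align*}
 \M&=\{Q\in\K[X,Y]\mid\deg_Y(Q)\le1,\ Q(x_j,y_j)=0\text{ for all }j\},\\
 \M_b&=\{Q\in\K[X,Y]\mid\deg_Y(Q)\le b+1,\
   Q\in\langle X-x_j,Y-y_j\rangle^b\text{ for all }j\}.
\end{align*}
The first one is the module of the decoder of \citet{WelBer86}. It has codimension
$n$, so its minimal degree has the form $(n-e,e)$. Let $V=v_0+v_1Y$ and
$U=u_0+u_1Y$ be the first and second rows of a basis of $\M$ in diagonal weak Popov
form. Then
\[
 \wdeg(V)=n-e,\qquad\wdeg(U)=e+w,\qquad\deg(u_1)=e .
\]

\begin{proposition}
\label{prop:criterion}
Let $b\ge(n+w)/(n-w)$, and let $D$ be the largest weighted degree of a row in a
minimal basis of $\M_b$. The following are equivalent:
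\begin{enumerate}[(a)]
\item some $f\in\K[X]$ of degree at most $w$ has fewer than $(n-w)/2$ errors;
\item $2e<n-w$ and $D\ge b(n-e)$.
\end{enumerate}
In this case $f$ has exactly $e$ errors, and $U=u_1(Y-f)$ with $u_1$ a constant
multiple of the product of the $X-x_j$ over the errors.
\end{proposition}

The first inequality in (b) is not sufficient. For example, let $y_j=1/(x_j-\alpha)$,
where $\alpha$ is not a node and $n>w+2$. Then $e=1$, although every $f$ of degree
at most $w$ has at least $n-w-1$ errors.

We start with a dual description of $D$. Let $\mathcal Q$ be the $\K(X)$-vector
space of polynomials in $\K(X)[Y]$ of degree at most $b+1$. The degree of a
rational function is that of its numerator minus that of its denominator.

\begin{lemma}
\label{lem:dual}
For an integer $D_0$, we have $D\ge D_0$ if and only if there is a nonzero
$\K(X)$-linear form $\lambda$ on $\mathcal Q$ such that
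\begin{equation}
\label{eq:dual}
 \lambda(\M_b)\subseteq\K[X]
 \qquad\text{and}\qquad
 \deg(\lambda(Q))\le\wdeg(Q)-D_0\ \text{ for all }Q\in\mathcal Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mat B$ be a minimal basis of $\M_b$, with rows $Q_i$ of weighted degrees
$d_i$. These rows form a basis of $\mathcal Q$ over $\K(X)$. If $\lambda$ exists,
then some $\lambda(Q_i)$ is a nonzero polynomial, so $d_i\ge D_0$.

Conversely, suppose that $d_i\ge D_0$. Let $\lambda$ take the value $1$ on $Q_i$ and
$0$ on the other rows. Then $\lambda(\M_b)\subseteq\K[X]$ and
$\lambda(Y^j)=(\mat B^{-1})_{j,i}$. Since $\mat B$ is reduced, the matrix
$\mathrm{diag}(X^{-d_k})_k\,\mat B\,\mathrm{diag}(X^{jw})_j$ is invertible over
$\K[[1/X]]$. The entries of its inverse thus have degree at most $0$, which gives
$\deg(\lambda(Y^j))\le jw-d_i$. The inequality in~\eqref{eq:dual} follows by
linearity.
\end{proof}

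\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Assume (a). Let $e_0$ be the number of errors of $f$. Let $\Lambda$ be the product
of the $X-x_j$ over the errors, and $\Gamma$ the product over the other indices.
The polynomial $\Lambda(Y-f)$ lies in $\M$, with pivot index $2$ and pivot degree
$e_0$. Hence $e\le e_0$.

The polynomial $U(X,f)$ is divisible by $\Gamma$, and its degree is at most
$e+w<n-e_0=\deg(\Gamma)$. It is therefore zero, that is, $U=u_1(Y-f)$. Then $u_1$
vanishes at the errors, so $e=e_0$ and $u_1$ is a constant multiple of $\Lambda$.
This proves $2e<n-w$ and the last sentence of the proposition.

For $Q\in\M_b$, the polynomial $Q(X,f)$ is divisible by $\Gamma^b$. Thus the nonzero
form $\lambda(Q)=Q(X,f)/\Gamma^b$ satisfies~\eqref{eq:dual} with $D_0=b(n-e)$, and
Lemma~\ref{lem:dual} gives $D\ge b(n-e)$.

\medskip
Now assume (b), and let $\lambda$ be given by Lemma~\ref{lem:dual} with
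$D_0=b(n-e)$. We will show that $\lambda$ vanishes on all multiples of $U$ in
$\mathcal Q$. Note that $U^iV^{b-i}$ and $YU^iV^{b-i}$ belong to $\M_b$ for
$0\le i\le b$.

Since $e+w<n-e$, we have $\wdeg(U^iV^{b-i})<D_0$ for $1\le i\le b$. For these $i$,
$\lambda(U^iV^{b-i})$ is a polynomial of negative degree, so it is zero. Since
$U,V$ span the same $\K(X)$-space as $1,Y$, the products $U^{i-1}V^{b-i}$ span the
polynomials of $Y$-degree less than $b$. Hence $\lambda(HU)=0$ whenever
$\deg_Y(H)<b$. Setting $\rho=\lambda(Y^bU)$, we obtain
\begin{equation}
\label{eq:rho}
 \lambda(HU)=\rho\,h_b
 \qquad\text{for all } H=h_0+\dots+h_bY^b\in\K(X)[Y].
\end{equation}

Taking $H=YU^{b-1}$ and $H=YV^{b-1}$ shows that $\rho u_1^{b-1}$ and
$\rho v_1^{b-1}$ are polynomials. Now $\M$ contains $Y-g$, where $g$ is the Lagrange
interpolant of the $n$ points. Writing it as a combination of $U$ and $V$ shows
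that $u_1$ and $v_1$ are coprime. Therefore $\rho$ is a polynomial. On the other
hand, \eqref{eq:dual} gives
\[
 \deg(\rho)\le bw+e+w-b(n-e)=(e+w)-b(n-w-e),
\]
and this is negative because
\[
 b(n-w-e)>b\,\frac{n-w}2\ge\frac{n+w}2>e+w .
\]
Thus $\rho=0$, and by~\eqref{eq:rho} the form $\lambda$ vanishes on all multiples of
$U$ in $\mathcal Q$.

Let $f=-u_0/u_1\in\K(X)$, which has degree at most $w$. Division by $U$ in
$\K(X)[Y]$ gives $\lambda(Q)=\lambda(1)\,Q(X,f)$ for all $Q\in\mathcal Q$, so
$\lambda(1)\ne0$. We also have $V(X,f)\ne0$, since $U$ and $V$ are independent.
Hence $\kappa=\lambda(V^b)$ is a nonzero polynomial, and it is constant because
$\wdeg(V^b)=D_0$. Finally, $\lambda(YV^b)=\kappa f$ is a polynomial, so
$f\in\K[X]$. Since $U=u_1(Y-f)$ lies in $\M$, every error of $f$ gives a root of
$u_1$. There are thus at most $e<(n-w)/2$ errors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs} and Corollary~\ref{cor:chase}]
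Take $b=\lceil(1+R)/(1-R)\rceil$, which is a constant and is at least
$(n+w)/(n-w)$.

The module $\M$ comes from a configuration with $m=2$ and $\mu=1$, where
$\mat F_{x_j}$ has the single nonzero column $(1,y_j)^{\mathsf T}$. Next,
$Q=\sum_ip_iY^i$ lies in $\langle X-x_j,Y-y_j\rangle^b$ if and only if
\[
 (X-x_j)^k\sum_{i\ge k}\binom ik y_j^{\,i-k}p_i=0\bmod(X-x_j)^b
 \qquad\text{for }0\le k<b .
\]
So $\M_b$ comes from a configuration with $m=b+2$ and $\mu=b$.

We maintain both configurations. They are initialized by $n$ updates each, and a
change of symbol is one update in each. Their minimal degrees give $e$ and $D$.
Proposition~\ref{prop:criterion} then decides whether the word can be decoded and
gives its distance. With Theorem~\ref{thm:algebraic}(i) this proves the corollary,
and with Theorem~\ref{thm:finite} it gives the preprocessing and update costs in
Theorem~\ref{thm:rs}.

Suppose that the word can be decoded, and let $z$ be a node. One query for $\M$
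gives $u_0$ and $u_1$ modulo $(X-z)^2$. If $u_1(z)\ne0$, then
$f(z)=-u_0(z)/u_1(z)$. Otherwise $z$ is a simple root of $u_1$, and the identity
$u_0=-u_1f$ gives $f(z)=-u_0'(z)/u_1'(z)$.
\end{proof}

\section{A lower bound for algebraic algorithms}
\label{sec:lower}

In this section, we prove Theorem~\ref{thm:algebraic}(iii).

An \emph{algebraic algorithm} is a deterministic random access machine with
integer cells and field cells. A step is either an instruction on integer cells,
or an arithmetic operation, copy or zero test that reads at most two field cells.
Addresses are held in integer cells. Field elements influence the integer cells
and the control flow only through zero tests. The initial memory may hold any
finite data depending on $S$, including all the constants of the program, and it
is provided at no cost. The input of each update is placed in designated cells,
and the output is written in integer cells.

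We take $\K=\mathbb C$, $m=2$, $\mu=1$ and $\s=\mat 0$. \emph{Inserting $(x,y)$}
means imposing $p_1(x)+y\,p_2(x)=0$ at an inactive node $x$. The output $\bd$
reveals the smallest degree of a nonzero interpolant, which is $\min(\bd)$.

\begin{proposition}
\label{prop:lower}
Let $S\subset\mathbb C$ consist of $N$ elements that are algebraically independent
over $\mathbb Q$, and let $2\le k\le\min(n,\sqrt N)$. Consider a correct algebraic
algorithm, in any reachable state with no active node. Then there are $k$
insertions with nodes in $S$ on which it spends at least
$\lfloor k/2\rfloor^2/2$ steps.
\end{proposition}

The adversary always chooses a node that is transcendental over everything the
algorithm has handled since the start of the sequence. We will see that the
algorithm must then read enough to recover all the previous values. We first
recall the shape of a generic rational interpolant.

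\begin{lemma}
\label{lem:generic}
Let $i=2h+1$. Let $x_1,\dots,x_i$ be distinct elements of a field
$\mathbb E\subset\mathbb C$, and let $y_1,\dots,y_i\in\mathbb C$ be algebraically
independent over $\mathbb E$. The interpolants of degree at most $h$ for these
points form a line over $\mathbb C$. It is spanned by a pair $(p_1,p_2)$ with
coefficients in $\mathbb E(y_1,\dots,y_i)$ such that $p_2(x_j)\ne0$ for all $j$.
\end{lemma}

\begin{proof}
Suppose that a nonzero interpolant of degree at most $h$ has $p_2(x_j)=0$. Then
$p_1(x_j)=0$ as well. Dividing by $X-x_j$ gives a nonzero interpolant of degree
less than $h$ for the other $2h$ points. The determinant of the corresponding
square system is a polynomial over $\mathbb E$ in the $y_l$. It becomes a
Vandermonde determinant under $y_l\mapsto x_l^h$, so it is nonzero, which is a
contradiction.

Thus $(p_1,p_2)\mapsto p_2(x_j)$ is injective on the solution space, for each $j$.
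This space is defined over $\mathbb E(y_1,\dots,y_i)$ by $2h+1$ equations in $2h+2$
unknowns, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\K_0$ be the algebraic closure in $\mathbb C$ of the field generated by $S$ and
by the contents of the field cells in the given state. It is countable, so we can
choose $y_1,\dots,y_k\in\mathbb C$ algebraically independent over $\K_0$. We call a
field cell \emph{old} as long as it has not been written since the given state.

\emph{Choice of the nodes.} Suppose that $(x_1,y_1),\dots,(x_i,y_i)$ have been
inserted, with $0\le i<k$, using $W_i$ steps in total. Let
$\mathbb E_i\subseteq\K_0$ be the field generated by $x_1,\dots,x_i$ and by the
values read so far from old cells. Its transcendence degree over $\mathbb Q$ is at
most $i+2W_i$. Every value written so far lies in $\mathbb E_i(y_1,\dots,y_i)$.

If $i+2W_i\ge N$, then $2W_i\ge k^2-k\ge\lfloor k/2\rfloor^2$, and we complete the
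sequence arbitrarily. Otherwise, some $\xi\in S$ is transcendental over
$\mathbb E_i$; in particular, it is inactive. We set $x_{i+1}=\xi$ and insert
$(\xi,y_{i+1})$.

We claim that, if $i=2h+1$ is odd, this insertion takes at least $i/2$ steps. The
odd integers below $k$ add up to $\lfloor k/2\rfloor^2$, so the claim implies the
proposition.

Among the values that this insertion reads from field cells, let $c_1,\dots,c_r$ be
those that were written during the first $i$ insertions. It suffices to prove that
$r\ge i$. Let $\mathbb L$ be the field of elements of $\K_0(y_1,\dots,y_i)$ that are
algebraic over $\K_0(c_1,\dots,c_r)$. Let $(p_1,p_2)$ be given by
Lemma~\ref{lem:generic} with $\mathbb E=\mathbb E_i$, and let $\varphi=-p_1/p_2$.
Since the $y_j$ are independent over $\K_0$, the node $\xi$ remains transcendental
over $\mathbb E_i(y_1,\dots,y_i)$. Hence $p_2(\xi+l)\ne0$ for every integer $l$.

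\emph{The value $\varphi(\xi)$ lies in $\mathbb L$.} Suppose that it does not. Since
it lies in $\K_0(y_1,\dots,y_i)$, it is then transcendental over $\mathbb L$. So is
$y_{i+1}$, and there is an $\mathbb L$-isomorphism
$\mathbb L(y_{i+1})\to\mathbb L(\varphi(\xi))$ that sends $y_{i+1}$ to
$\varphi(\xi)$.

Apart from $y_{i+1}$, all the field elements that the insertion takes from its
input or from the prior memory lie in $\mathbb L$. By induction on the steps, the
isomorphism maps the run on input $(\xi,y_{i+1})$ to the run on input
$(\xi,\varphi(\xi))$ from the same state. All zero tests have the same outcome, so
the two outputs are equal. However, by Lemma~\ref{lem:generic}, a nonzero
interpolant of degree at most $h$ exists after inserting $(\xi,\varphi(\xi))$, and
none exists after inserting $(\xi,y_{i+1})$. This contradicts correctness.

\emph{The values $\varphi(\xi+l)$ lie in $\mathbb L$.} Let $l$ be an integer, and
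complete $\xi$ into a transcendence basis of $\K_0$ over $\mathbb E_i$. Send $\xi$ to
$\xi+l$, and fix $\mathbb E_i$ and the rest of this basis. Since $\K_0$ is
algebraically closed, this extends to an automorphism of $\K_0$. We extend it to
$\K_0(y_1,\dots,y_i)$ by fixing the $y_j$.

This automorphism fixes $\mathbb E_i(y_1,\dots,y_i)$ pointwise, hence it fixes
$c_1,\dots,c_r$ and the coefficients of $\varphi$. It therefore preserves
$\K_0(c_1,\dots,c_r)$ and $\mathbb L$, and it maps $\varphi(\xi)$ to
$\varphi(\xi+l)$. Thus $\varphi(\xi+l)\in\mathbb L$.

\emph{Conclusion.} By counting unknowns, there is a nonzero pair $(q_1,q_2)$ in
$\mathbb L[X]^2$, of degree at most $h$, such that
\[
 q_1(\xi+l)+\varphi(\xi+l)\,q_2(\xi+l)=0\qquad\text{for }1\le l\le2h+1 .
\]
The polynomial $q_1p_2-q_2p_1$ has degree at most $2h$ and has $2h+1$ roots, so it
is zero. Hence $q_2\ne0$ and $\varphi=-q_1/q_2\in\mathbb L(X)$. For $j\le i$, we have
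$x_j\in\mathbb L$ and $p_2(x_j)\ne0$, so $y_j=\varphi(x_j)\in\mathbb L$. The
transcendence degree of $\mathbb L$ over $\K_0$ is thus at least $i$. It is at most
$r$ by definition, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}(iii)]
Let $k=\min(n,\lfloor\sqrt N\rfloor)$; we may assume that $k\ge2$. Perform the $k$
insertions of Proposition~\ref{prop:lower}, delete these $k$ nodes, and repeat.
Each round has $2k$ updates and takes $\Omega(k^2)$ steps. If $N\ge n^2$, then
$k=n$, and the insertions of the first round give the last statement.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beckermann and Labahn(2000)]{BecLab00}
Beckermann, B., Labahn, G., 2000. Fraction-free computation of matrix rational
interpolants and matrix GCDs. SIAM J. Matrix Anal. Appl. 22~(1), 114--144.

\bibitem[Bentley and Saxe(1980)]{BenSax80}
Bentley, J.~L., Saxe, J.~B., 1980. Decomposable searching problems I:
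Static-to-dynamic transformation. J. Algorithms 1~(4), 301--358.

\bibitem[van den Brand et~al.(2019)]{BrNaSa19}
van den Brand, J., Nanongkai, D., Saranurak, T., 2019. Dynamic matrix inverse:
Improved algorithms and matching conditional lower bounds. In: FOCS'19.
arXiv:1905.05067.

\bibitem[B\"urgisser et~al.(1997)]{BuClSh97}
B\"urgisser, P., Clausen, M., Shokrollahi, M.~A., 1997. Algebraic Complexity
Theory. Springer.

\bibitem[Frandsen et~al.(2001)]{FrHaMi01}
Frandsen, G.~S., Hansen, J.~P., Miltersen, P.~B., 2001. Lower bounds for dynamic
algebraic problems. Inform. and Comput. 171~(2), 333--349.

\bibitem[von zur Gathen and Gerhard(2013)]{GatGer13}
von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, third edition.
Cambridge University Press.

\bibitem[Giorgi and Lebreton(2014)]{GioLeb14}
Giorgi, P., Lebreton, R., 2014. Online order basis algorithm and its impact on
the block Wiedemann algorithm. In: ISSAC'14. ACM.

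\bibitem[Gonnet(2010)]{Gonnet10}
Gonnet, P., 2010. Efficient construction, update and downdate of the coefficients
of interpolants based on polynomials satisfying a three-term recurrence relation.
arXiv:1003.4628.

\bibitem[Guruswami and Sudan(1999)]{GurSud99}
Guruswami, V., Sudan, M., 1999. Improved decoding of Reed-Solomon and
algebraic-geometry codes. IEEE Trans. Inf. Theory 45~(6), 1757--1767.

\bibitem[Jeannerod et~al.(2016)]{JNSV16}
Jeannerod, C.-P., Neiger, V., Schost, \'E., Villard, G., 2016. Fast computation of
minimal interpolation bases in Popov form for arbitrary shifts. In: ISSAC'16.
arXiv:1602.00651.

\bibitem[Jeannerod et~al.(2017)]{JNSV17}
Jeannerod, C.-P., Neiger, V., Schost, \'E., Villard, G., 2017. Computing minimal
interpolation bases. J. Symbolic Comput. 83, 272--314. arXiv:1512.03503.

\bibitem[Kedlaya and Umans(2011)]{KedUma11}
Kedlaya, K.~S., Umans, C., 2011. Fast polynomial factorization and modular
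composition. SIAM J. Comput. 40~(6), 1767--1802.

\bibitem[Khichane and Neiger(2026)]{KhiNei26}
Khichane, S., Neiger, V., 2026. Matrices with displacement structure: a
deterministic approach for linear systems and nullspace bases. arXiv:2603.02425.

\bibitem[K\"otter(1996)]{Koetter96}
K\"otter, R., 1996. Fast generalized minimum-distance decoding of
algebraic-geometry and Reed-Solomon codes. IEEE Trans. Inf. Theory 42~(3),
721--737.

\bibitem[Lin et~al.(2023)]{LiMoWi23}
Lin, W.-K., Mook, E., Wichs, D., 2023. Doubly efficient private information
retrieval and fully homomorphic RAM computation from ring LWE. In: STOC'23. ACM.

\bibitem[Overmars and van Leeuwen(1981)]{OveLee81}
Overmars, M.~H., van Leeuwen, J., 1981. Worst-case optimal insertion and deletion
methods for decomposable searching problems. Inform. Process. Lett. 12~(4),
168--173.

\bibitem[Reif and Tate(1997)]{ReiTat97}
Reif, J.~H., Tate, S.~R., 1997. On dynamic algorithms for algebraic problems.
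J. Algorithms 22~(2), 347--371.

\bibitem[Rosenkilde(2018)]{Rosenkilde18}
Rosenkilde, J., 2018. Power decoding Reed-Solomon codes up to the Johnson radius.
Adv. Math. Commun. 12~(1). arXiv:1505.02111.

\bibitem[Shany and Berman(2020)]{ShaBer20}
Shany, Y., Berman, A., 2020. A Gr\"obner-bases approach to syndrome-based fast
Chase decoding of Reed-Solomon codes. arXiv:2008.01796.

\bibitem[Van Barel and Bultheel(1992)]{BarBul92}
Van Barel, M., Bultheel, A., 1992. A general module theoretic framework for vector
M-Pad\'e and matrix rational interpolation. Numer. Algorithms 3, 451--462.

\bibitem[Welch and Berlekamp(1986)]{WelBer86}
Welch, L.~R., Berlekamp, E.~R., 1986. Error correction for algebraic block codes.
US Patent 4,633,470.

\bibitem[Wu(2008)]{Wu08}
Wu, Y., 2008. New list decoding algorithms for Reed-Solomon and BCH codes. IEEE
Trans. Inf. Theory 54~(8), 3611--3630.

\bibitem[Wu(2012)]{Wu12}
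Wu, Y., 2012. Fast Chase decoding algorithms and architectures for Reed-Solomon
codes. IEEE Trans. Inf. Theory 58~(1), 109--129.

\end{thebibliography}

\end{document}
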